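\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb R}
\def\Om{\Omega}
\def\ga{\gamma}
\def\E{\mathcal E}
\def\J{\mathcal J}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Short Error Analysis for Fractional Control with State Constraints]{A Short Error Analysis of Moreau-Yosida Regularization for Fractional Optimal Control with State Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antil, Brown and Verma stated an error bound, with a constant independent of the penalty parameter, for a Moreau-Yosida finite element approximation of a state constrained fractional control problem. We give a short proof that uses neither a measure valued multiplier nor an adjoint equation. The setting is theirs: a smooth domain in $\RR^N$, an order $s>N/4$, a Slater point, and sufficiently fine quasi-uniform meshes on which the admissible controls can be approximated. One term needs a correction. If the state bound is merely continuous, the interpolation error must carry the exponent $1/2$; we prove this version and give a counterexample to every larger exponent. If the state bound is $C^2$ and the controls are unconstrained or uniformly bounded above, the term can be deleted, so the original bound holds as printed.
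\end{abstract}

\maketitle

\section{Introduction}

Let $\Om\subset\RR^N$ be a bounded domain with $C^\infty$ boundary, and let $N/4<s<1$, so that $N\le3$. Given $u_d\in L^2(\Om)$, $u_b\in C(\overline\Om)$, $\alpha>0$ and a nonempty closed convex set $Z_{ad}\subset L^2(\Om)$, consider the problem
\begin{subequations}\label{eq:P}
\begin{equation}
\min\ \frac12\|u-u_d\|_{L^2(\Om)}^2+\frac\alpha2\|z\|_{L^2(\Om)}^2
\end{equation}
subject to the state equation
\begin{equation}\label{eq:state}
(-\Delta)^su=z\ \text{ in }\Om,\qquad u=0\ \text{ in }\RR^N\setminus\Om,
\end{equation}
and to the constraints
\begin{equation}
u\le u_b\ \text{ in }\overline\Om,\qquad z\in Z_{ad}.
\end{equation}
\end{subequations}
Its optimality theory is due to Antil, Verma and Warma \cite{AVW}. Antil, Brown and Verma \cite{ABV} replaced the state constraint by a Moreau-Yosida penalty with parameter $\ga$ and discretized on a mesh of size $h$. Write $\bar z$, $\bar z^\ga$ and $\bar z_h^\ga$ for the exact, regularized and discrete optimal controls. Their main result \cite[Theorem~5.7]{ABV} asserts that, under a Slater condition,
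\begin{equation}\label{eq:printed}
\|\bar z-\bar z_h^\ga\|_{L^2(\Om)}\le C\big(\iota+\ga^{-1/2}h^{-N/2}+\delta_h+h^\beta\|\bar z^\ga\|_{L^2(\Om)}+\lambda+\rho+\rho^{1/2}\big),
\end{equation}
with $\beta=\min\{2s,1-\varepsilon\}$ and $C$ independent of $\ga$ and $h$. Here $\iota$ is the interpolation error of the constraint violation, $\delta_h$ the error in the solution operator, $\lambda$ the error in the approximate multiplier, and $\rho$ the projection error of the control. They are defined in \eqref{eq:terms}.

The purpose of this paper is to give a short proof of
\begin{equation}\label{eq:ours}
\|\bar z-\bar z_h^\ga\|_{L^2(\Om)}\le C\big(\iota^{1/2}+\ga^{-1/2}h^{-N/2}+\delta_h+\min\{\lambda,\delta_h^{1/2}\}+\rho^{1/2}\big);
\end{equation}
see Theorem~\ref{thm:main}. We take $h$ small and assume that discrete admissible controls approximate the continuous ones. Both conditions are also used in the proof of \cite[Lemma~5.6]{ABV}.

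Apart from the exponent of $\iota$, the bound \eqref{eq:ours} contains \eqref{eq:printed}. That exponent is a necessary correction. The statement in \cite{ABV} is written with $u_b\equiv0$ as a notational shorthand for general $u_b$. We must keep $u_b$, because states vanish on $\partial\Om$ and so no Slater point exists when $u_b\equiv0$. For general $u_b\in C(\overline\Om)$, \emph{the inequality \eqref{eq:printed} is false}, and $1/2$ is the best exponent (Proposition~\ref{prop:example}). On the other hand, suppose that $u_b$ is $C^2$, for instance constant, and that $Z_{ad}$ is uniformly bounded above or is a box whose lower bound is bounded above. Then the term with $\iota$ can be deleted, and \eqref{eq:printed} holds as printed (Proposition~\ref{prop:smooth}). We do not decide whether the exponent $1$ is valid for smooth $u_b$ and every convex $Z_{ad}$.

The proof in \cite{ABV} uses a measure valued multiplier, very weak solutions of the adjoint equation, a separate $L^1$ lemma, and a splitting of the discretization error into seven terms. Ours applies one convexity inequality, Lemma~\ref{lem:key}, to three test controls, and then uses the monotonicity of a scalar function. It consists of that lemma and Theorems~\ref{thm:reg} and~\ref{thm:main}. Only when $Z_{ad}$ is unbounded does \eqref{eq:ours} need a further fact, namely $\delta_h\to0$. This is inferred in \cite{ABV} from the Banach-Steinhaus theorem, which does not give convergence in norm, so we supply a proof in Lemma~\ref{lem:delta}.

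Most ingredients have classical antecedents. For $s=1$, the splitting through $\bar z^\ga$, the $L^1$ bound on the approximate multipliers, the use of an inverse estimate and a $\ga$-independent discretization bound are due to Hinterm\"uller and Hinze \cite{HH}. Estimating the maximal violation through its $L^1$ norm is the approach of \cite{HSW}. Restoring feasibility by mixing with a Slater point is standard \cite{Meyer}, and \cite[Lemma~5.6]{KNW} obtains in this way an inequality like \eqref{eq:reg}. The comparison of two variational inequalities goes back to Falk \cite{Falk}. Li and Wu \cite{LW} recently proved maximum norm stability of the fractional Ritz projection, up to logarithms, for $s\le1/2$; this range meets ours only when $N=1$.

Section~\ref{s:prelim} fixes the notation. Section~\ref{s:MY} introduces the regularized problem and the basic inequality. Sections~\ref{s:conv} and~\ref{s:fem} treat the regularization and discretization errors, and Section~\ref{s:iota} examines the exponent of $\iota$.

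\section{Notation and Preliminaries}\label{s:prelim}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_q$ for the norm of $L^q$. The space $C_0(\Om)$ consists of the continuous functions on $\RR^N$ that vanish outside $\Om$. Constants $C,c>0$ depend on the data and on the family of meshes, but not on $\ga$ or $h$.

\subsection{Function spaces and the state equation}
The operator $(-\Delta)^s$ has Fourier symbol $|\xi|^{2s}$. On bounded $C^2$ functions it is given by
\[
(-\Delta)^sw(x)=C_{N,s}\,\mathrm{P.V.}\int_{\RR^N}\frac{w(x)-w(y)}{|x-y|^{N+2s}}\,dy,\qquad C_{N,s}>0.
\]
Let $\widetilde H^t$ be the space of functions in $H^t(\RR^N)$ that vanish outside $\Om$, and put
\[
|w|_t:=\|(-\Delta)^{t/2}w\|_{L^2(\RR^N)},\qquad \E(u,w):=\big((-\Delta)^{s/2}u,(-\Delta)^{s/2}w\big)_{L^2(\RR^N)}.
\]
The weak solution $Sz\in\widetilde H^s$ of \eqref{eq:state} is defined by $\E(Sz,w)=(z,w)$ for all $w\in\widetilde H^s$. The operator $S$ is self-adjoint on $L^2(\Om)$ and preserves order. We use the same regularity theory as \cite{ABV}, in the Bessel potential spaces $H_p^t$.

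\begin{theorem}[{Grubb \cite[Theorem~7.1]{Grubb}}]
If $2\le p<\infty$ and $s\le t<s+1/p$, then $S$ is bounded from $H_p^{t-2s}(\Om)$ to $H_p^t(\RR^N)$.
\end{theorem}

With the Sobolev embedding, this gives
\begin{align}
N\le2:&\quad \|Sz\|_{H^t}\le C\|z\|\quad\text{for a fixed $t$ with }\max\{s,\tfrac N2\}<t<\min\{2s,s+\tfrac12\},\label{eq:R2}\\
N=3:&\quad \|Sz\|_{W^{1,p}}\le C\|z\|\quad\text{for }p=\tfrac6{5-4s}>3,\qquad \|Sz\|_{H^1}\le C\|z\|_{H^{1-2s}(\Om)}.\label{eq:R3}
\end{align}
In particular, $S:L^2(\Om)\to C_0(\Om)$ is bounded.

\subsection{The control problem}
The following is assumed throughout.

\begin{assumption}[Slater condition]\label{ass:slater}
There are $\hat z\in Z_{ad}$ and $\tau>0$ with $S\hat z\le u_b-\tau$ in $\overline\Om$.
\end{assumption}

For a bounded linear operator $G$ on $L^2(\Om)$, set
\[
\J_G(z):=\frac12\|Gz-u_d\|^2+\frac\alpha2\|z\|^2,\qquad \J:=\J_S.
\]
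The optimal control $\bar z$ of \eqref{eq:P} is the unique minimizer of the strongly convex functional $\J$ on the nonempty closed convex set $\{z\in Z_{ad}:Sz\le u_b\}$.

\section{The Moreau-Yosida Regularized Problem}\label{s:MY}

Fix $0\le\hat\mu\in L^2(\Om)$. For $\ga>0$ define
\[
m(u):=\big(\hat\mu+\ga(u-u_b)\big)_+,\qquad f(u):=u-u_d+m(u).
\]
Since $f$ is pointwise increasing in $u$,
\begin{equation}\label{eq:mono}
(f(u_1)-f(u_2),u_1-u_2)\ge0\qquad\forall u_1,u_2\in L^2(\Om).
\end{equation}
We treat the continuous and discrete problems together. For $G$ as above and a nonempty closed convex set $K\subset L^2(\Om)$, the problem
\begin{equation}\label{eq:PG}
\min_{z\in K}\ \J_G(z)+\frac1{2\ga}\|m(Gz)\|^2
\end{equation}
has a unique solution $y$. Differentiating along segments in $K$ gives
\begin{equation}\label{eq:VI}
(f(Gy),G(w-y))+\alpha(y,w-y)\ge0\qquad\forall w\in K.
\end{equation}

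\begin{lemma}\label{lem:key}
If $w\in K$ satisfies $Gw\le u_b-\sigma$ for a number $\sigma\ge0$, then
\[
\J_G(y)+\frac\alpha2\|w-y\|^2+\sigma\|m(Gy)\|_1\le\J_G(w)+\frac{\|\hat\mu\|^2}{4\ga}.
\]
\end{lemma}

\begin{proof}
Write $m=m(Gy)\ge0$. By strong convexity, \eqref{eq:VI} and the hypothesis, in this order,
\[
\J_G(w)-\J_G(y)-\frac\alpha2\|w-y\|^2\ge\J_G'(y)(w-y)\ge(m,Gy-Gw)\ge(m,Gy-u_b)+\sigma\|m\|_1.
\]
Finally, $\ga\,m\,(Gy-u_b)=m\,(m-\hat\mu)\ge-\hat\mu^2/4$ pointwise.
\end{proof}

\section{Convergence Analysis of the Regularization}\label{s:conv}

Let $\bar z^\ga$ solve \eqref{eq:PG} with $(G,K)=(S,Z_{ad})$. Denote its state and its constraint violation by
\[
\bar u^\ga:=S\bar z^\ga,\qquad v^\ga:=(\bar u^\ga-u_b)_+.
\]
Since $u_b\ge\tau$ on $\partial\Om$, the zero extension of $v^\ga$ lies in $C_0(\Om)$.

\begin{theorem}\label{thm:reg}
Under Assumption~\ref{ass:slater}, for $\ga\ge1$ we have
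\begin{gather}
\|\bar z^\ga\|+\|f(\bar u^\ga)\|_1+\ga\|v^\ga\|_1\le C,\label{eq:bounds}\\
\|\bar z-\bar z^\ga\|^2\le C\big(\|v^\ga\|_\infty+\ga^{-1}\big).\label{eq:reg}
\end{gather}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} with $w=\hat z$ and $\sigma=\tau$ bounds $\J(\bar z^\ga)$ and $\|m(\bar u^\ga)\|_1$. Since $0\le\ga v^\ga\le m(\bar u^\ga)$, this gives \eqref{eq:bounds}.

Let $M=\|v^\ga\|_\infty$ and $\theta=M/(M+\tau)$. The control $(1-\theta)\bar z^\ga+\theta\hat z$ is feasible for \eqref{eq:P}, because its state is at most $u_b+(1-\theta)M-\theta\tau=u_b$. By convexity, $\J(\bar z)\le\J(\bar z^\ga)+(M/\tau)\J(\hat z)$. Now Lemma~\ref{lem:key} with $w=\bar z$ and $\sigma=0$ gives \eqref{eq:reg}.
\end{proof}

\section{Finite Element Discretization and Error Bounds}\label{s:fem}

Let $\{\mathcal T_h\}$, $h\le1$, be a shape regular, quasi-uniform family of conforming simplicial meshes of a polytope containing $\overline\Om$. This includes exact triangulations of $\overline\Om$, as in \cite{ABV}. We allow the larger polytope because a smooth domain has no exact triangulation when $N\ge2$. Set
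\begin{align*}
U_h&:=\{w\in C_0(\Om): w\text{ is affine on each }T\in\mathcal T_h\},\\
Z_{ad,h}&:=\{z\in Z_{ad}: z\text{ is constant on }T\cap\Om\text{ for each }T\in\mathcal T_h\}.
\end{align*}
Let $I_h$ be the Lagrange interpolant, $P_h$ the $\E$-orthogonal projection of $\widetilde H^s$ onto $U_h$, and $S_h:=P_hS$ the discrete solution operator. Let $\Pi_h$ be the nearest point projection of $L^2(\Om)$ onto $Z_{ad,h}$.

\begin{assumption}\label{ass:mesh}
The sets $Z_{ad,h}$ are nonempty, and $\Pi_hz\to z$ as $h\to0$ for every $z\in Z_{ad}$.
\end{assumption}

This holds, for example, if averaging over cells maps $Z_{ad}$ into itself, in which case $\Pi_h$ agrees with averaging on $Z_{ad}$.

Let $\bar z_h^\ga$ solve \eqref{eq:PG} with $(G,K)=(S_h,Z_{ad,h})$. The quantities in \eqref{eq:printed} and \eqref{eq:ours} are
\begin{equation}\label{eq:terms}
\begin{aligned}
\iota&:=\|v^\ga-I_hv^\ga\|_\infty,&\qquad \delta_h&:=\|S-S_h\|_{L^2\to L^\infty},\\
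\lambda&:=\|m(S\bar z^\ga)-m(S_h\bar z^\ga)\|_1,& \rho&:=\|\bar z^\ga-\Pi_h\bar z^\ga\|.
\end{aligned}
\end{equation}
By duality $\delta_h=\|S^*-S_h^*\|_{L^1\to L^2}$, which is written $\|R-R_h\|_{L^1\to L^2}$ in \cite{ABV}.

On each simplex, $\|I_hw\|_{L^\infty(T)}\le Ch^{-N/q}\|I_hw\|_{L^q(T)}$. The triangle inequality therefore gives
\begin{equation}\label{eq:inv}
\|w\|_\infty\le C\big(\|w-I_hw\|_\infty+h^{-N/q}\|w\|_q\big),\qquad w\in C_0(\Om),\quad 1\le q<\infty.
\end{equation}

\subsection{Uniform Convergence of the Discrete States}
This subsection concerns the state equation alone. It can be skipped if $Z_{ad}$ is bounded; see Remark~\ref{rem:bounded}.

The space $U_h$ is spanned by nodal basis functions, and each omitted node lies within distance $h$ of $\RR^N\setminus\Om$. Hence the standard approximation estimate holds:
\begin{equation}\label{eq:approx}
|w-P_hw|_s\le Ch^{t-s}\|w\|_{H^t},\qquad w\in\widetilde H^t,\quad s\le t\le2.
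\end{equation}
Indeed, take the Cl\'ement interpolant \cite{EG} with zero coefficients at the omitted nodes. It satisfies the usual estimates of integer order, by the Poincar\'e inequality near $\partial\Om$, and \eqref{eq:approx} follows by interpolation of spaces. For $N=3$ we also adapt two classical devices, superapproximation \cite{NS} and weighted norms \cite{Natterer}.

\begin{lemma}\label{lem:delta}
We have $\delta_h\to0$ as $h\to0$.
\end{lemma}

\begin{proof}
Let $\|z\|=1$ and $u=Sz$.

\emph{Case $N\le2$.} With $t$ from \eqref{eq:R2}, choose $q\in[2,\infty)$ such that $N/2-s\le N/q<t-s$. Then $H^s\subset L^q$ and $H^t\subset C^{t-N/2}$. Applying \eqref{eq:inv} to $u-P_hu$ and using \eqref{eq:approx}, we get $\delta_h\le C(h^{t-N/2}+h^{t-s-N/q})\to0$.

\emph{Case $N=3$.} Interpolate $u$ at the nodes of $U_h$, with value zero at the omitted nodes, and let $\eta$ be $u$ minus this interpolant. By \eqref{eq:R3} and Morrey's inequality on balls of radius $2h$,
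\begin{equation}\label{eq:eta}
\|\eta\|_p+h\|\nabla\eta\|_p\le Ch,\qquad\|\eta\|_\infty\le Ch^{2s-3/2}.
\end{equation}
Since $u-P_hu=\eta-P_h\eta$, it remains to bound $P_h\eta$ at an arbitrary node, which we take as the origin. Define $g\in U_h$ by $\E(g,w_h)=w_h(0)$ for all $w_h\in U_h$, so that $P_h\eta(0)=\E(g,\eta)$. We have
\begin{equation}\label{eq:g}
|g|_s\le Ch^{s-3/2},\qquad\|g\|\le C+\delta_h.
\end{equation}
The first bound follows from $|g|_s^2=g(0)$, \eqref{eq:inv} and $H^s\subset L^{6/(3-2s)}$. The second follows from $(g,\phi)=S_h\phi(0)$ for $\phi\in L^2(\Om)$.

We claim that, for each coordinate function $x_j$,
\begin{equation}\label{eq:claim}
|\E(g,x_jw)|\le C\big(h|g|_s+h^{1-s}\|g\|\big)|w|_s\qquad\forall w\in\widetilde H^s.
\end{equation}
For $w_h\in U_h$ put $Dw_h:=x_jw_h-I_h(x_jw_h)$, and note that $I_h(x_jw_h)$ lies in $U_h$ and vanishes at $0$. The inequality
\begin{equation}\label{eq:H1}
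|\phi|_s\le h^{-s}\big(\|\phi\|+h\|\nabla\phi\|\big),\qquad\phi\in H^1(\RR^3),
\end{equation}
and the elementwise interpolation and inverse estimates give $|Dw_h|_s\le Ch^{2-s}\|\nabla w_h\|\le Ch|w_h|_s$. With $e=w-P_hw$, the definition of $g$ and Galerkin orthogonality yield
\[
\E(g,x_jw)=\E(g,DP_hw)+\E(Dg,e)+\big[\E(g,x_je)-\E(x_jg,e)\big].
\]
The first two terms are bounded by $Ch|g|_s|w|_s$. By Plancherel's theorem and $|\partial_j|\xi|^{2s}|\le2s|\xi|^{2s-1}$, the bracket is bounded by $2s\|g\|\,|e|_{2s-1}$. Finally, for $\phi\in L^2(\RR^3)$, \eqref{eq:approx} and \eqref{eq:R3} give
\[
(\phi,e)=\E(S\phi-P_hS\phi,e)\le Ch^{1-s}\|\phi\|_{H^{1-2s}}|w|_s.
\]
Thus $|e|_{2s-1}\le Ch^{1-s}|w|_s$, and \eqref{eq:claim} follows.

Now let $L\ge1$, $d=Lh$ and $\omega=(d^2+|x|^2)^{1/2}$. Write
\[
\eta=d\,w_0+\sum_{j=1}^3x_jw_j,\qquad w_0=\frac{d\,\eta}{\omega^2},\quad w_j=\frac{x_j\eta}{\omega^2}.
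\]
By \eqref{eq:H1}, H\"older's inequality and \eqref{eq:eta}, for $0\le j\le3$,
\[
|w_j|_s\le Ch^{-s}\big\|(|\eta|+h|\nabla\eta|)/\omega\big\|\le Ch^{1-s}\|1/\omega\|_{3/(2s-1)}\le Ch^{1-s}d^{2s-2}.
\]
We bound $\E(g,d\,w_0)$ by the Cauchy-Schwarz inequality and $\E(g,x_jw_j)$ by \eqref{eq:claim}. Using \eqref{eq:eta} and \eqref{eq:g}, and taking the supremum over nodes and over $z$, we obtain
\[
\delta_h\le CL^{2s-1}h^{2s-3/2}+CL^{2s-2}(1+\delta_h),
\]
with $C$ independent of $L$. Each $\delta_h$ is finite, so for large $L$ it can be absorbed on the left. Since $3/4<s<1$, letting first $h\to0$ and then $L\to\infty$ completes the proof.
\end{proof}

\subsection{The $\ga$-Independent Error Bound}

\begin{theorem}\label{thm:main}
Let $\Om$ have a $C^\infty$ boundary, let $N/4<s<1$, and let Assumptions~\ref{ass:slater} and~\ref{ass:mesh} hold. There are $C,h_0>0$ such that, for all $h\le h_0$ and $\ga>0$,
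\begin{equation}\label{eq:main}
\|\bar z-\bar z_h^\ga\|\le C\big(\iota^{1/2}+\ga^{-1/2}h^{-N/2}+\delta_h+\min\{\lambda,\delta_h^{1/2}\}+\rho^{1/2}\big).
\end{equation}
For $h\le h_0$ and $\ga\ge1$, the discretization error alone satisfies
\begin{equation}\label{eq:disc}
\|\bar z^\ga-\bar z_h^\ga\|\le C\big(\delta_h+\min\{\lambda,\delta_h^{1/2}\}+\rho^{1/2}\big).
\end{equation}
\end{theorem}

\begin{proof}
Write $z=\bar z^\ga$, $y=\bar z_h^\ga$, $e=z-y$, $F=f(Sz)$ and $F_h=f(S_hy)$. By Lemma~\ref{lem:delta} and Assumption~\ref{ass:mesh}, for small $h$ we have
\begin{equation}\label{eq:small}
\delta_h\le1,\qquad\|S_h\Pi_h\hat z-S\hat z\|_\infty\le\delta_h\|\Pi_h\hat z\|+C\|\Pi_h\hat z-\hat z\|\le\tau/2.
\end{equation}
So $\|S_h\|_{L^2\to L^\infty}\le C$, and Lemma~\ref{lem:key} applies to the discrete problem with $w=\Pi_h\hat z$ and $\sigma=\tau/2$. If $\ga<1$, it gives $\|y\|\le C\ga^{-1/2}$, which already implies \eqref{eq:main}. If $\ga\ge1$, it gives, together with \eqref{eq:bounds},
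\[
\|z\|+\|y\|+\|F\|_1+\|F_h\|_1\le C.
\]

Test \eqref{eq:VI} for $z$ with $y$, test it for $y$ with $\Pi_hz$, and add. Replacing $\Pi_hz$ by $z$ costs at most $C\rho$, so
\[
\alpha\|e\|^2\le Q+C\rho,\qquad Q:=(F_h,S_he)-(F,Se).
\]
Applying \eqref{eq:mono} to the pair $S_hz,S_hy$ and to the pair $Sz,S_hy$ gives, respectively,
\begin{align*}
Q&\le(f(S_hz)-F,S_he)+(F,(S_h-S)e)\le C(\lambda+\delta_h)\|e\|,\\
Q&\le(F_h,(S_h-S)z)+(F,(S-S_h)y)\le C\delta_h.
\end{align*}
This proves \eqref{eq:disc}. Finally, \eqref{eq:reg}, \eqref{eq:inv} with $q=1$, and \eqref{eq:bounds} give
\[
\|\bar z-z\|^2\le C\big(\iota+h^{-N}\|v^\ga\|_1+\ga^{-1}\big)\le C\big(\iota+\ga^{-1}h^{-N}\big),
\]
and \eqref{eq:main} follows from the triangle inequality.
\end{proof}

\begin{remark}\label{rem:bounded}
If $Z_{ad}$ is bounded in $L^2(\Om)$, then \eqref{eq:main} does not need Lemma~\ref{lem:delta}. For small $h$, \eqref{eq:small} holds whenever $\delta_h$ is below a fixed threshold. Above that threshold, \eqref{eq:main} is trivial because its left side is bounded.
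\end{remark}

The second bound on $Q$ is not needed for the comparison with \eqref{eq:printed}. Its use is to give convergence without any coupling of the parameters.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, $\bar z_h^\ga\to\bar z$ in $L^2(\Om)$ whenever $\ga\to\infty$ and $h\to0$.
\end{corollary}

\begin{proof}
By \eqref{eq:R2}, \eqref{eq:R3} and \eqref{eq:bounds}, the functions $v^\ga$ are equicontinuous and tend to zero in $L^1$, hence uniformly. So $\bar z^\ga\to\bar z$ by \eqref{eq:reg}, and $\rho\le\|\bar z^\ga-\Pi_h\bar z\|\to0$. Now use \eqref{eq:disc} and Lemma~\ref{lem:delta}.
\end{proof}

\begin{remark}
The same two tests give the $\ga$-dependent bound \cite[Theorem~5.4]{ABV}, for every $0<s<1$, when $\Pi_h$ is cell averaging and preserves $Z_{ad}$. Apply \eqref{eq:mono} to $S_h\Pi_hz,S_hy$ and note that $\Pi_hz-y=\Pi_he$. This gives $\alpha\|e\|^2\le(\Pi_hS_hf(S_h\Pi_hz)-SF,e)$. Since $f$ is $(1+\ga)$-Lipschitz and $S_h$ is uniformly bounded on $L^2(\Om)$,
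\[
\alpha\|e\|\le\|(S-S_h)F\|+\|SF-\Pi_hSF\|+C(1+\ga)\big(\|(S-S_h)z\|+\rho\big).
\]
\end{remark}

\section{The Exponent of the Interpolation Error}\label{s:iota}

This section is not used in the proof of Theorem~\ref{thm:main}. It explains the difference between \eqref{eq:printed} and \eqref{eq:ours}.

\subsection{Smooth State Bounds}
We use a lower bound for $(-\Delta)^s$ at a maximum point, in the manner of \cite{CC,CV}.

\begin{proposition}\label{prop:smooth}
In addition to the assumptions of Theorem~\ref{thm:main}, let $u_b\in C^2(\overline\Om)$. Suppose that the elements of $Z_{ad}$ are bounded above by a common constant, or that $Z_{ad}=\{z\in L^2(\Om):a\le z\le b\}$ with $a,b$ measurable, possibly infinite, and $a$ bounded above. Then \eqref{eq:main} holds without the term $\iota^{1/2}$. In particular, \eqref{eq:printed} holds for small $h$.
\end{proposition}

\begin{proof}
As before, we may take $\ga\ge1$. By \eqref{eq:reg} and \eqref{eq:disc}, it suffices to show
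\begin{equation}\label{eq:two}
\|v^\ga\|_\infty\le C\big(h^{2s}+\ga^{-1}h^{-N}\big)\qquad\text{and}\qquad h^s\le C\delta_h.
\end{equation}
First, $\bar z^\ga\le C$. In the case of a box, this holds because \eqref{eq:VI} gives $\bar z^\ga\le\max\{a,-Sf(\bar u^\ga)/\alpha\}$, while $Sf(\bar u^\ga)\ge S(\bar u^\ga-u_d)\ge-C$.

Extend $u_b$ to a $C^2$ function on $\RR^N$ that is positive outside $\Om$ and constant near infinity. Then $w=\bar u^\ga-u_b$ satisfies $w_+=v^\ga$ on $\RR^N$ and $(-\Delta)^sw\le C$ in $\Om$. Assume $v^\ga\ne0$. For small $\epsilon$, the mollification $w_\epsilon$ attains its global maximum at a point $x\in\Om$ with $\dist(x,\partial\Om)>\epsilon$. There,
\[
C\ge(-\Delta)^sw_\epsilon(x)\ge\frac{c}{h^{N+2s}}\int_{B_h(x)}\big(w_\epsilon(x)-w_\epsilon(y)\big)\,dy\ge\frac{c}{h^{N+2s}}\big(|B_h|\max w_\epsilon-\|v^\ga\|_1\big).
\]
Letting $\epsilon\to0$ and using \eqref{eq:bounds} gives the first part of \eqref{eq:two}.

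For the second part, note that $S_hz$ is affine on each simplex. If $x\pm y$ lie in one simplex, then
\[
|Sz(x+y)-2Sz(x)+Sz(x-y)|\le4\delta_h\|z\|.
\]
If $2s\le N$, let $Sz$ be a fixed smooth bump of height one, rescaled to a ball of radius $ch$ in an interior simplex. Then $\|z\|\le Ch^{N/2-2s}$, so $\delta_h\ge ch^{2s-N/2}\ge ch^s$. If $2s>N$, then $\Om$ is an interval $(x_1,x_2)$ and $S1=c\,(x-x_1)^s(x_2-x)^s$ by \cite{Getoor}. On the first cell contained in $\overline\Om$ we have $(S1)''\le-ch^{s-2}$, and again $\delta_h\ge ch^s$.
\end{proof}

\subsection{A Counterexample for Continuous State Bounds}

\begin{proposition}\label{prop:example}
Let $\Om=(-1,1)$ and $1/4<s<1$, and use uniform dyadic meshes of $\overline\Om$. There are data satisfying Assumptions~\ref{ass:slater} and~\ref{ass:mesh}, and sequences $\ga_k\to\infty$, $h_k\to0$ and $t_k\downarrow0$, such that for large $k$ we have $\|\bar z-\bar z_{h_k}^{\ga_k}\|\ge ct_k$, while every term on the right of \eqref{eq:printed} is $O(t_k^2)$. Thus \eqref{eq:printed} fails, and it still fails if $\iota$ is replaced by $\iota^\theta$ with any $\theta>1/2$.
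\end{proposition}

\begin{proof}
\emph{The data.} Let $\varphi=S1$, which is even and positive in $\Om$, and $\psi=S\sgn$, which is odd. Take $\alpha=1$, $\hat\mu=0$, $u_d=\varphi$ and $Z_{ad}=\operatorname{span}\{1,\sgn\}$. Then $Z_{ad,h}=Z_{ad}$, $\rho=0$, and
\begin{equation}\label{eq:Jab}
\J(a+b\sgn)=\J(0)-\|\varphi\|^2a+\tfrac12Aa^2+\tfrac12Bb^2
\end{equation}
with constants $A,B>0$. The function $\psi$ does not vanish identically near $0$, since otherwise $(-\Delta)^s\psi=\sgn$ would be smooth there. So we can choose $x_k\to0$ with $t_k:=\psi(x_k)\in(0,1)$ and $t_{k+1}\le t_k^3$. By Lemma~\ref{lem:delta}, choose $h_k$ with $\delta_{h_k}\le t_k^3$ and $h_k^\beta\le t_k$. With $\ell_0=1$, choose
\[
0<\ell_k\le\min\{t_k^2h_k,\,2^{-k}\ell_{k-1}\}
\]
so small that $\psi$ varies by at most $t_k/2$ on any interval of length $2\ell_k$. Set
\[
X_k=[x_k,x_k+\ell_k],\qquad\ga_k=\frac1{t_k^2\ell_k},\qquad u_b(x)=\inf_{k\ge1}\Big(t_k^2+\frac{\dist(x,\{0\}\cup X_k)}{\ell_k}\Big).
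\]
Away from $0$ the infimum is locally a finite minimum, so $u_b$ is continuous and positive there. It is also continuous at $0$, being nonnegative and upper semicontinuous with $u_b(0)=0$. The control $-1$ is a Slater point. The control $0$ is feasible, and the constraint at $x=0$ forces $a\le0$. Hence $\bar z=0$ by \eqref{eq:Jab}.

\emph{Upper bounds.} Let $k$ be large, and write $\ga=\ga_k$, $h=h_k$ and $\bar z^\ga=a+b\sgn$. Comparison with the control $0$ gives $\J(\bar z^\ga)\le\J(0)$, so $0\le b^2\le Ca$. By \eqref{eq:bounds}, $v^\ga\le Ct_k^2$ at some point of $X_k$. Evaluating $\bar u^\ga=a\varphi+b\psi$ there gives $a\le C(t_k^2+t_k|b|)$. Therefore
\[
|b|\le Ct_k,\qquad0\le a\le Ct_k^2.
\]
It follows that $m(S\bar z^\ga)$ and $m(S_h\bar z^\ga)$ vanish outside $W=\{u_b<C_1t_k\}$ for a suitable constant $C_1$. Since $t_{k-1}^2>C_1t_k$, every point of $W$ lies within $C_1t_k\ell_j$ of $\{0\}\cup X_j$ for some $j\ge k$. Thus $|W\setminus X_k|=o(\ell_k)$ and $|\psi|\le2t_k$ on $W$. Consequently,
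\[
\iota\le2\|v^\ga\|_\infty\le Ct_k^2,\qquad\lambda\le\ga|W|\,\delta_h\|\bar z^\ga\|\le Ct_k^2.
\]
The terms $(\ga h)^{-1/2}$, $\delta_h$ and $h^\beta\|\bar z^\ga\|$ are $O(t_k^2)$ by construction.

\emph{Lower bound.} The optimality conditions for $a$ and $b$ read
\[
\ga(v^\ga,\varphi)=\|\varphi\|^2-Aa,\qquad\ga(v^\ga,\psi)=-Bb.
\]
The first gives $\ga\|v^\ga\|_1\ge c$. The part of this mass outside $X_k$ is at most $C\ga t_k^2|W\setminus X_k|=o(1)$. Since $\psi\ge t_k/2$ on $X_k$ and $|\psi|\le2t_k$ on $W$, the second gives $|b|\ge ct_k$. Finally, $\|\bar z^\ga-\bar z_h^\ga\|\le Ct_k^2$ by \eqref{eq:disc}, so $\|\bar z-\bar z_h^\ga\|\ge ct_k$.
\end{proof}

\section{Conclusions}

Under the assumptions of Theorem~\ref{thm:main}, one convexity inequality yields the uniform bounds for both penalized problems and the regularization error. Monotonicity then yields the discretization error. The result is the bound of \cite{ABV} with two terms removed and with the exponent of the interpolation error corrected to its sharp value $1/2$. For $C^2$ state bounds and the control sets of Proposition~\ref{prop:smooth}, the interpolation error is not needed at all.

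\end{document}
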